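# Strata: Deviation-Adaptive Private Sums for All Windows at Once

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-adaptive algorithms for private streams, such as PeGaSus, reduce noise on groups of time steps whose counts have small absolute deviation from their mean. We ask whether every window can be treated as such a group, at all time scales and with one privacy budget.

We present Strata, an $\epsilon$-differentially private real-time algorithm for unbounded streams. For each window, with probability $9/10$, its error on the window sum is at most half the window's deviation plus $\mathrm{polylog}(2+\epsilon\cdot\text{deviation})/\epsilon$. This bound depends on neither the length of the window nor the time. The algorithm divides the range of possible counts among the time scales, so that it does not have to divide the budget among them.

The coefficient $1/2$ is a sharp threshold. If error $\gamma\cdot\text{deviation}+\alpha$ is required on windows of length at most $w$, the optimal $\alpha$ is $\Theta(1/\epsilon)$ for fixed $\gamma>1/2$ and $\Theta(\log w/\epsilon)$ for fixed $0<\gamma<1/2$. For real-valued counts, or for integer counts with $\epsilon\le 1/w$, the optimum at $\gamma=1/2$ is $(\log\log w)^{\Theta(1)}/\epsilon$. In the same setting, post-processing a private release of linear measurements with data-independent noise requires $\alpha=\Omega(\sqrt{\log w}/\epsilon)$, even on constant windows.

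## 1 INTRODUCTION

Sensor streams often stay flat for long periods, and analysts query them over windows of many lengths. PeGaSus, due to Chen, Machanavajjhala, Hay and Miklau [4], exploits the first fact to serve the second need. Its *Perturber* adds noise to each count. Its *Grouper* cuts time into groups of small *deviation*, the total absolute distance of the counts from their mean. A query-specific *Smoother* then pools the noisy counts within groups.

Pooling does not recover all the accuracy that a flat window allows. Averaging $w$ independently perturbed counts leaves error of order $\sqrt w/\epsilon$ in their sum, even when the grouping is perfect. Tree mechanisms reduce this to $\mathrm{polylog}(w)/\epsilon$ [3]. Yet a constant window can be answered with error $O(1/\epsilon)$ if its length is known in advance: release noisy sums of blocks half as long. Doing this for every length appears to need a separate share of the budget for each scale.

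In this paper we ask the following question. *Can one private release answer every window with error controlled by that window's deviation alone, and what is the smallest possible coefficient on the deviation?*

Our answer rests on a simple observation. To measure a flat window of length $w$ to accuracy $1/\epsilon$, it suffices to look at a band of values of width about $1/(\epsilon w)$ around its level. These widths shrink geometrically with the scale. Each scale can therefore avoid the bands of all much longer scales and lose almost nothing, and each value is then watched by only a constant number of scales.

We make the following contributions. All accuracy guarantees hold for each query separately.

- We design Strata, whose error on a window sum is half the deviation plus a term polylogarithmic in the deviation (Theorem 3.1).
- The same release supports all Lipschitz event monitors. It estimates a count that has been constant for $n$ steps with error $O(\log\log n/(\epsilon n))$, without knowing $n$ (Section 4).
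- We show that window length can be eliminated from the error exactly when the coefficient exceeds $1/2$. For positive coefficients below $1/2$, an algorithm built on the PeGaSus *Grouper* is optimal (Theorem 5.1).
- We show that two features of the PeGaSus architecture are necessary for such guarantees: a data-adaptive measurement, and answers that are not all read off one synthetic stream (Section 6). The $\log\log n$ factor above is also necessary.

The upper bounds hold for integer and real-valued counts. The lower bounds hold for real-valued counts at every $\epsilon$. On integer counts, three of them (coefficient exactly $1/2$, data-independent noise, and unit counts) are proved only for $\epsilon\le1/w$, where $w$ is the largest window length. We do not optimize constants and report no experiments.

Section 2 gives the model, Section 3 presents Strata, and Section 4 extends it to other queries. Section 5 establishes the threshold and Section 6 gives the remaining lower bounds. Sections 7 and 8 discuss related work and conclude.

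## 2 PRELIMINARIES

### 2.1 Stream data model

A stream $c=c_1,c_2,\dots$ of nonnegative counts is fixed in advance and revealed one step at a time. Counts may be real numbers, as happens when a user's contribution is divided among states [4, Section 2.3].

A *window* $W$ is a finite interval of time steps. We write

$$S(W)=\sum_{u\in W}c_u,\qquad \mu(W)=\frac{S(W)}{|W|},\qquad dev(W)=\sum_{u\in W}|c_u-\mu(W)|.$$

The counts above the mean contribute exactly $dev(W)/2$, and so do those below it. By the triangle inequality, for every real $a$ and window $I$,

$$|I|\,|\mu(I)-a|\le\sum_{u\in I}|c_u-a|,\qquad dev(I)\le 2\sum_{u\in I}|c_u-a|.\tag{1}$$

In particular, disjoint subwindows of $W$ have total deviation at most $2\,dev(W)$.

### 2.2 Queries on streams

A real-time algorithm must produce its estimate $\hat S(W)$ at the last step of $W$.

**Definition 2.1.** An algorithm is *$(\gamma,\alpha)$-accurate up to length $w$* if, for every stream and every window with $|W|\le w$,

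$$\Pr\big[\,|\hat S(W)-S(W)|\le\gamma\, dev(W)+\alpha\,\big]\ge 9/10 .$$

### 2.3 Privacy for streams

**Definition 2.2.** An algorithm $\mathcal A$ is *$\epsilon$-private* if, for all stream prefixes $c,c'$ of equal length and all sets $O$ of output sequences,

$$\Pr[\mathcal A(c)\in O]\le e^{\epsilon\|c-c'\|_1}\Pr[\mathcal A(c')\in O].$$

On integer streams this is the event-level differential privacy of [4, 9]. Privacy parameters add under sequential composition, and post-processing is free.

The real-valued problem is invariant under scaling. If $\mathcal A$ is $\epsilon$-private, then $c\mapsto\kappa\,\mathcal A(c/\kappa)$ is $(\epsilon/\kappa)$-private and has the same value of $\gamma$ and of $\epsilon\alpha$. A lower bound proved for integer streams at small $\epsilon$ therefore holds for real-valued streams at every $\epsilon$.

If $\nu\sim Lap(b)$, then $\mathbb E\,e^{|\nu|/2b}=2$. For $n$ independent such variables, Markov's inequality gives

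$$\Pr\Big[\sum_i|\nu_i|>2b\big(n+\ln(1/\beta)\big)\Big]\le\beta.\tag{2}$$

### 2.4 Combining estimates

We will often have a sequence of increasingly precise estimates, of which only an unknown initial part is valid. We combine them by a variant of Lepski's method [15].

Given estimates $x_0,\dots,x_m$ and radii $a_0,\dots,a_m\ge0$, set $y_0=x_0$. For $k\ge1$, let $y_k$ be the point of $[y_{k-1}-a_{k-1},\,y_{k-1}+a_{k-1}]$ nearest to $x_k$. The output of *Chain* is $y_m$.

**Lemma 2.3.** *We always have $|y_m-x_0|\le\sum_k a_k$. If $T$ is a closed bounded interval and $\mathrm{dist}(x_k,T)\le a_k$ for all $k\le k^*$, then $\mathrm{dist}(y_m,T)\le2\sum_{k\ge k^*}a_k$.*

*Proof.* Step $k$ moves by at most $a_{k-1}$, which gives the first claim. For the second, it suffices to show that $\mathrm{dist}(y_k,T)\le a_k$ for $k\le k^*$.

This is clear if $y_k=x_k$. Otherwise, by symmetry, assume $y_k=y_{k-1}+a_{k-1}<x_k$. Then $y_k\ge\min T$ by induction, and $y_k<x_k\le\max T+a_k$. □

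## 3 STRATA STREAM RELEASE

Strata has four modules.

- ***Slicer*:** computes clipped block sums at all time scales, with constant total sensitivity.
- ***Tracker*:** uses a *Slicer* to estimate the mean of any window.
- ***Refiners*:** use the *Tracker*'s estimates to place wider bands, which yield the coefficient $1/2$.
- ***Smoother*:** combines the outputs of the *Refiners* for a given window.

We describe a version that is $5$-private. To obtain an $\epsilon$-private algorithm, run it on $\epsilon c/5$ and multiply the answers by $5/\epsilon$.

**Algorithm 1** Strata

```
for each time t do
    release the Tracker's output for every block ending at t
    release each running Refiner's noisy sums ending at t
    for each queried window W ending at t do
        output the Tracker's mean estimate for W
        output the Smoother's sum estimate for W
```

Throughout, let $\Phi(x)=\big(\ln(x+16)\,\ln\ln(x+16)\big)^2$.

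**Theorem 3.1.** *Strata is $\epsilon$-private. There is an absolute constant $C$ such that, for every stream, window $W$ and $\beta\in(0,1)$, each of the following holds with probability at least $1-\beta$:*

(a) $\;|W|\cdot|\hat\mu(W)-\mu(W)|\le C\big(dev(W)+\ln(2/\beta)/\epsilon\big)$;

(b) $\;|\hat S(W)-S(W)|\le\tfrac12\,dev(W)+C\,\Phi\big(\epsilon\, dev(W)+1/\beta\big)/\epsilon$;

(c) $\;|\hat S(W)-S(W)|\le C\,\Phi\big(|W|+1/\beta\big)/\epsilon$.

Part (c) shows that the error stays polylogarithmic on unstable windows. The algorithm is not given $\beta$, a time horizon, or a deviation threshold.

### 3.1 Design of the *Slicer*

A *Slicer* has integer parameters $R\ge4$ and $g\ge1$, and a width parameter $K>0$. The *blocks of level* $j\ge0$ are the windows $\{(q-1)R^j+1,\dots,qR^j\}$ for $q\ge1$. A block $I$ is *active* if $j\ge1$ and $q\ge2$. In that case $I^-$ denotes the preceding block of the same level. The *span* of an active block is $I^-\cup I$, and the span of a level-0 block is the block itself.

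Before an active block $I$ begins, it receives a *center* $r_I$ computed from earlier outputs. Its *band* is

$$B_I=\big[r_I-K/|I|,\;r_I+K/|I|\big].$$

Its *free part* $F_I$ is obtained from $B_I$ by removing the bands of all active blocks that contain $I$ and lie at least $g$ levels above it. There are finitely many such blocks, and their centers are already known.

With $\lambda$ denoting Lebesgue measure, the *sliced sum* of $I$ is

$$z_I(c)=\sum_{u\in I}\Big(r_I-\frac K{|I|}+\lambda\big(F_I\cap(-\infty,c_u]\big)\Big).$$

Let $\mathrm{clip}_I(x)$ be the point of $B_I$ nearest to $x$.

**Lemma 3.2.** *For every fixed choice of centers,*

$$\sum_I|z_I(c)-z_I(c')|\le g\,\|c-c'\|_1,\qquad\Big|z_I(c)-\sum_{u\in I}\mathrm{clip}_I(c_u)\Big|\le3KR^{-g}.$$

*Proof.* Fix a time $u$ and a value $y$. If $y$ lies in the free parts of two blocks containing $u$, their levels differ by less than $g$. So $y$ lies in at most $g$ such free parts.

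Let $E_u$ be the interval between $c_u$ and $c'_u$. Then

$$\sum_I|z_I(c)-z_I(c')|\le\sum_u\sum_{I\ni u}\lambda(F_I\cap E_u)\le g\sum_u\lambda(E_u).$$

For the second bound, replacing $F_I$ by $B_I$ in the definition of $z_I$ gives exactly the clipped sum. This changes $z_I$ by at most

$$|I|\,\lambda(B_I\setminus F_I)\le\sum_{k\ge g}2KR^{-k}\le3KR^{-g}.\qquad\square$$

### 3.2 Design of the *Tracker*

The *Tracker* uses a *Slicer* with $R=4$, $K=20$ and $g=3$, so that $3KR^{-g}\le1$. Let the variables $\nu_I\sim Lap(1)$ be independent.

For a level-0 block $I=\{u\}$, it releases $\ell_I=c_u+\nu_I$. For an active block $I$, it releases

$$\ell_I=(z_I+\nu_I)/|I|.$$

The *sources* of an active block $I$ are the last three of the four children of $I^-$. The center $r_I$ is the median of their released values. Every source is active or has level 0, and its span lies in $I^-$.

To estimate the mean of a window $W$ of length $w$, the *Tracker* uses level 0 and all levels $j$ with $6\cdot4^j\le w$. Let $m_j$ be a median of the values $\ell_I$ over the level-$j$ blocks whose span lies in $W$. Then $\hat\mu(W)$ is the output of *Chain* on $m_0,m_1,\dots$ with radii $5\cdot4^{-j}$.

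**Lemma 3.3.** *The* Tracker *is $4$-private.*

*Proof.* Fix an output sequence up to some time. It determines all the centers. Its density is a product of Laplace densities, shifted by the values $c_u$ and $z_I(c)$. By Lemma 3.2, replacing $c$ by $c'$ changes the logarithm of this density by at most $(1+3)\|c-c'\|_1$. □

**Lemma 3.4.** *Let $C_0=2800$. For every window $W$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$|W|\cdot|\hat\mu(W)-\mu(W)|\le C_0\big(dev(W)+\ln(2/\beta)\big).$$

*Proof.* Write $\mu=\mu(W)$, $D=dev(W)$ and $w=|W|$. Call a block *clean* if $\sum|c_u-\mu|\le1$ over its span. The sources of a clean block are clean.

Call a level-0 block *lucky* if $|\nu_I|\le3$. Call an active block lucky if $|\nu_I|\le3$ and at least two of its sources are lucky.

*Luck is independent within a level.* By induction, the luck of an active block $I$ depends only on $\nu_I$ and on the noise of proper sub-blocks of $I^-$. Distinct blocks of one level therefore depend on disjoint sets of noise variables. Each block is unlucky with probability at most $0.1$, by induction and the inequality $e^{-3}+3(0.1)^2\le0.1$.

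*A clean, lucky block satisfies $|\ell_I-\mu|\le5/|I|$.* This is clear at level 0. For an active block, induction shows that two of its sources are within $20/|I|$ of $\mu$. Their median with the third source is then also within this distance, so $\mu\in B_I$. Clipping to $B_I$ moves no count away from $\mu$, and hence

$$\Big|\sum_{u\in I}\mathrm{clip}_I(c_u)-|I|\mu\Big|\le1.$$

Slicing adds error at most $1$, and the noise adds at most $3$. This proves the claim.

Now let $M=16D+50\ln(2/\beta)$, and note that $M>6$.

*Case $w\ge M$.* Let $j^*$ be the largest $j$ with $w/4^j\ge M$. For $j\le j^*$, the number $n_j$ of level-$j$ blocks with span in $W$ satisfies

$$n_j\ge\frac w{4^j}-3\ge\frac w{2\cdot4^j}\ge8D.$$

Each time step lies in at most two spans of a level. So at most $2D\le n_j/4$ of these blocks are not clean.

By Hoeffding's inequality, the probability that at least $n_j/4$ of them are unlucky is at most $e^{-0.045n_j}\le e^{-w/(50\cdot4^j)}$. Summed over $j\le j^*$, this is at most $\sum_{k\ge0}(\beta/2)^{4^k}\le\beta$.

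Outside this event, more than half of the blocks at each level $j\le j^*$ are clean and lucky. Hence $|m_j-\mu|\le5\cdot4^{-j}$ for all $j\le j^*$. Lemma 2.3 gives

$$|\hat\mu(W)-\mu|\le14\cdot4^{-j^*}\le56M/w.$$

*Case $w<M$.* At least half of the level-0 values in $W$ are as far from $\mu$ as their median is. By (2), with probability at least $1-\beta$,

$$w\,|m_0-\mu|\le2\sum_{u\in W}|\ell_{\{u\}}-\mu|\le2D+4w+4\ln(1/\beta).$$

*Chain* moves by less than $7$ in total. So $w\,|\hat\mu(W)-\mu|\le12M$.

In both cases the error is at most $56M\le C_0(D+\ln(2/\beta))$. □

### 3.3 Design of the *Refiners*

*Refiner* $i$, for $i\ge0$, is intended for windows of deviation at most $N_i=4^{2^i}$. Define

$$H_i=1+3\log_2N_i,\qquad b_i=13H_i(i+1)(i+2),\qquad a_i=8b_iH_i.$$

We drop the index $i$ when it is fixed.

The *Refiner* runs its own *Slicer*, with

$$R=N,\qquad K=(4C_0+1)N,\qquad g=12,\qquad r_I=\hat\mu(I^-).$$

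Since $3(4C_0+1)\le4^8\le N^8$, the slicing error is at most $N^{-3}$ per block.

Each level gives a sequence of numbers. At level 0 these are the counts. At a higher level they are the sliced sums, with $0$ for the first block. To each sequence the *Refiner* applies a binary tree mechanism [5, 9]. For $h=0,\dots,H-1$, it releases the sum of each aligned run of $2^h$ entries, with independent $Lap(b)$ noise. Any run of at most $N^3$ consecutive entries is a disjoint union of at most $2H$ aligned runs.

For a window $W$ of length $w$, let $j\ge0$ be least with $w\le N^{j+3}$. Let $V$ be the union of the level-$j$ blocks whose span lies in $W$. There are at most $N^3$ of them, and they are consecutive. The estimate $x_i(W)$ is $w/|V|$ times their noisy total, computed from at most $2H$ released sums.

**Lemma 3.5.** *If $dev(W)\le N_i$, then with probability at least $1-2/N_i$,*

$$|x_i(W)-S(W)|\le\tfrac12\,dev(W)+a_i.$$

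*If $|W|\le N_i^3$, then for every stream, with probability at least $1-\beta$,*

$$|x_i(W)-S(W)|\le2b_i\big(2H_i+\ln(1/\beta)\big).$$

*Proof.* If $j=0$, then $V=W$ and the only error is the tree noise. So (2) gives the second claim. Taking $\beta=1/N$ in (2) and using $\ln N\le H$, the tree noise at any level is at most $6bH$ with probability at least $1-1/N$. This gives the first claim when $j=0$.

Suppose $j\ge1$, and write $\mu=\mu(W)$ and $D=dev(W)\le N$. Since $w>N^{j+2}$ and $|V|\ge w-3N^j$, we have

$$w/|V|\le(1-3/N^2)^{-1}\le1+4/N^2.$$

Let $I$ be one of the blocks of $V$. Since $I^-\subseteq W$, (1) gives $dev(I^-)\le2N$ and $|\mu(I^-)-\mu|\le N/|I|$. By Lemma 3.4, with probability at least $1-N^{-4}$,

$$|I|\,|r_I-\mu|\le C_0\big(2N+\ln(2N^4)\big)+N\le K.$$

So with probability at least $1-1/N$, all these bands contain $\mu$.

On this event, each clipped count lies between $\mu$ and the true count. The positive deviations in $W$ sum to $D/2$, and so do the negative ones. Hence the clipped total over $V$ differs from $|V|\mu$ by at most $D/2$. Slicing adds error at most $1$ over all of $V$. Therefore, with probability at least $1-2/N$,

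$$|x_i(W)-w\mu|\le\Big(1+\frac4{N^2}\Big)\Big(\frac D2+1+6bH\Big)\le\frac D2+8bH.\qquad\square$$

### 3.4 Design of the *Smoother*

Given $W$, let $m$ be least with $|W|\le N_m^3$. The answer $\hat S(W)$ is the output of *Chain* on

$$x_m(W),\,x_{m-1}(W),\,\dots,\,x_0(W)$$

with radii $a_m,a_{m-1},\dots,a_0$.

For $i\ge1$, *Refiner* $i$ is not consulted until time exceeds $N_{i-1}^3$. It can be started then, on the stored history, so only finitely many *Refiners* run at any time.

### 3.5 Privacy and error analysis

*Proof of Theorem 3.1.* Fix the *Tracker*'s output, which fixes all the centers. By Lemma 3.2, the sequences of *Refiner* $i$ have joint $\ell_1$-sensitivity at most $1+12$. Each entry occurs in $H_i$ released sums. So this *Refiner* costs

$$\frac{13H_i}{b_i}=\frac1{(i+1)(i+2)}.$$

These costs sum to $1$. With Lemma 3.3, the algorithm is $5$-private. By scaling, it suffices to prove the error bounds for this version.

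Part (a) is Lemma 3.4. For the other parts we use two facts.

- We have $a_{i+1}\ge2a_i$, so $\sum_{i\le k}a_i\le2a_k$.
- If $k$ is least with $N_k\ge x$, then $N_k\le\max(4,x^2)$, and so $a_k=O\big((k+1)^24^k\big)=O(\Phi(x))$.

First, let $k\ge m$ be any index with $N_k\ge1/\beta$. The second part of Lemma 3.5 gives $|x_m(W)-S(W)|\le6b_kH_k\le a_k$ with probability at least $1-\beta$. *Chain* moves by at most $2a_m$, so

$$|\hat S(W)-S(W)|\le3a_k.\tag{3}$$

Taking the least $k$ with $N_k\ge\max(|W|,1/\beta)$ proves (c).

For (b), let $D=dev(W)$, and let $k$ be least with $N_k\ge\max(D,4/\beta)$. If $k>m$, then (3) applies. Otherwise, let

$$T=\big[S(W)-D/2,\;S(W)+D/2\big].$$

By Lemma 3.5, $\mathrm{dist}(x_i(W),T)\le a_i$ for all $k\le i\le m$, except with probability at most $\sum_{i\ge k}2/N_i\le4/N_k\le\beta$. These estimates form an initial part of the input to *Chain*. Lemma 2.3 gives $\mathrm{dist}(\hat S(W),T)\le4a_k$, which proves (b). □

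## 4 SUPPORT FOR OTHER QUERIES

The queries in this section are answered by post-processing the *Tracker*'s output.

*Event monitoring.* The monitors of [4] apply a threshold to a function $f$ of the counts in a window. Suppose $f$ is 1-Lipschitz in $\ell_1$, as it is for low signals and for jumps. Evaluate $f$ on the constant vector with entries $\max(0,\hat\mu(W))$. By Theorem 3.1(a), with probability at least $1-\beta$ the error is

$$O\big(dev(W)+\ln(2/\beta)/\epsilon\big),$$

simultaneously for all such $f$ on this window.

*Unit counts.* Let $\Delta_t(n)=\max_{t-n<u\le t}|c_u-c_t|$.

**Theorem 4.1.** *For each $\beta\in(0,1)$ there is a real-time* Smoother *such that, for every stream and time $t$, with probability at least $1-\beta$,*

$$|\hat c_t-c_t|=O\Big(\min_{1\le n\le t}\Big\{\Delta_t(n)+\frac{\ln(\ln(8n)/\beta)}{\epsilon n}\Big\}\Big).$$

*Proof.* For $2^j\le t$, let $W_j$ be the last $2^j$ steps, and let $\beta_j=\beta/((j+1)(j+2))$. Let $\hat c_t$ be the output of *Chain* on $\hat\mu(W_0),\hat\mu(W_1),\dots$ with radii

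$$\rho_j=\frac{C\ln(2/\beta_j)}{\epsilon\,2^j}.$$

With probability at least $1-\beta$, Theorem 3.1(a) holds for every $W_j$ with parameter $\beta_j$. Assume this event and fix $n$.

For $2^j\le n$, (1) gives $dev(W_j)\le2^{j+1}\Delta_t(n)$ and $|\mu(W_j)-c_t|\le\Delta_t(n)$. So $\hat\mu(W_j)$ is within $\rho_j$ of the interval $c_t\pm(2C+1)\Delta_t(n)$. Lemma 2.3 bounds the error by

$$(2C+1)\Delta_t(n)+2\sum_{j\ge\lfloor\log_2n\rfloor}\rho_j,$$

which has the stated order. □

## 5 THE THRESHOLD AT ONE HALF

Let $\alpha^*(\gamma,w)$ be the infimum of all $\alpha$ for which some $\epsilon$-private real-time algorithm is $(\gamma,\alpha)$-accurate up to length $w$.

**Theorem 5.1.** *Fix $\gamma>0$. For real-valued streams and all sufficiently large $w$, with constants depending only on $\gamma$:*

1. *If $\gamma>1/2$, then $\alpha^*=\Theta(1/\epsilon)$. Strata attains this for all $w$ at once.*
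2. *If $\gamma=1/2$, then $\alpha^*=\Omega(\log\log w/\epsilon)$ and $\alpha^*=O(\Phi(\ln w)/\epsilon)=(\log\log w)^{2+o(1)}/\epsilon$.*
3. *If $\gamma<1/2$, then $\alpha^*=\Theta(\log w/\epsilon)$.*

*The same holds for integer streams with $\epsilon\le1$, except that the lower bound in (2) then assumes $\epsilon\le1/w$. The lower bounds also apply to algorithms that see the whole stream in advance.*

### 5.1 Upper bounds

Since $\Phi(x)=o(x)$, Theorem 3.1(b) gives the upper bound in (1). The next lemma gives the upper bound in (3).

**Lemma 5.2.** *For $\gamma>0$ and $w\ge2$, there is an $\epsilon$-private real-time algorithm whose error on each window of length at most $w$ is, with probability at least $19/20$, at most*

$$\gamma\,dev(W)+O\big((\ln w+1/\gamma)/\epsilon\big).$$

*Proof.* We give budget $\epsilon_g=\epsilon/3$ to each of three components: Strata, the *Grouper* of [4], and a Laplace release of the total of each group when it closes.

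The *Grouper* works in *runs*. A run opens a group $G$ with one time step and draws $\tilde\theta=\theta+Lap(4/\epsilon_g)$. Each later step $t$ joins $G$ if

$$dev(G\cup\{t\})+Lap(8/\epsilon_g)<\tilde\theta.$$

At the first failed test, both $G$ and $\{t\}$ are closed and the run ends. We also end the run, closing any open group, at every multiple of $w$. We set $\theta=96\ln(200w)/\epsilon$.

By (1), $dev$ is 2-Lipschitz in $\ell_1$. The sparse vector analysis [10] therefore bounds the privacy loss of a run by $\epsilon_g$ times the distance between the streams on that run. Runs are disjoint, so the *Grouper* is $\epsilon_g$-private, as in [4, Theorem 3.4]. Given the partition, the group totals have joint sensitivity 1.

To answer $W$, add the noisy totals of the closed groups inside $W$. At most two intervals remain, each contained in a single group. Estimate the sum of each such interval $I$ by $|I|\hat\mu(I)$.

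The window meets at most two of the length-$w$ epochs. With probability at least $0.99$, all the at most $2w$ noise variables drawn by the *Grouper* in these epochs have magnitude at most $\theta/4$. Condition on such an outcome. Then every group has deviation at most $3\theta/2$, and every failed test has $dev(G\cup\{t\})\ge\theta/2$.

By (1), each remaining interval has deviation at most $3\theta$. By Theorem 3.1(a), each is estimated with error $O(\theta)$ with probability at least $0.99$.

Also by (1), at most $4\,dev(W)/\theta$ runs lie inside $W$ and end in a failed test. At most one further closed group comes from a run that starts before $W$, and at most one from the end of an epoch. So $W$ contains $k\le8\,dev(W)/\theta+2$ closed groups. By Chebyshev's inequality, with probability at least $0.99$ their total noise is

$$O(\sqrt k/\epsilon)=O\big(\sqrt{dev(W)/\epsilon}+1/\epsilon\big)\le\gamma\,dev(W)+O\big((1+1/\gamma)/\epsilon\big).$$

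The total failure probability is at most $0.04$. □

For the upper bound in (2), divide the budget equally between Strata and the algorithm of Lemma 5.2 with $\gamma=1/8$. Let $x$ be the answer of the latter, and let $D=dev(W)$. With probability at least $19/20$, its error is at most $D/8+A$, where $A=O(\ln w/\epsilon)$. Output the point of $[x-2A,\,x+2A]$ nearest to Strata's answer.

- If $D>8A$, the error is at most $D/8+3A\le D/2$.
- If $D\le8A$, this interval contains $S(W)$, so the projection does not increase Strata's error. Theorem 3.1(b) with $\beta=1/20$ bounds that error by $D/2+O(\Phi(\ln w)/\epsilon)$.

### 5.2 Lower bounds

We work with integer streams. The real-valued statements follow by scaling.

For (1), consider one-step streams with counts $0$ and $n=\lfloor1/\epsilon\rfloor$. If $\alpha<n/2$, accuracy and privacy give $0.9\le0.1e$, which is false.

The other two bounds use the binary search argument behind lower bounds for the greater-than problem, which Feldman and Xiao [12] brought to privacy. Let $\tau$ be uniform on $\{1,\dots,2^L\}$. Independently choose $k$ uniformly from $\{1,\dots,L\}$, and take the dyadic interval of length $2^k$ that contains $\tau$. The *pivot* $p$ is the last point of its left half.

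**Lemma 5.3.** *Let $c^0,c^1,\dots,c^{2^L}$ be streams with $\|c^\tau-c^0\|_1\le n$ for all $\tau$. Let $Y$ be the output of an $\epsilon$-private algorithm on $c^\tau$. For every event $E$ determined by $(p,Y)$,*

$$\big|\Pr[E\mid\tau>p]-\Pr[E\mid\tau\le p]\big|\le\sqrt{2\epsilon n/L}.$$

*Proof.* The mutual information $I(\tau;Y)$ is at most the average relative entropy from the output law on $c^\tau$ to that on $c^0$. This is at most $\epsilon n$.

Let $X$ be the indicator of $\tau>p$. The pivot encodes $k$ and the $L-k$ leading bits of $\tau-1$, and $X$ is the next bit. So $X$ is a fair coin independent of $p$, and the chain rule gives

$$I(X;p,Y)=I(\tau;Y)/L.$$

Let $d$ be the total variation distance between the laws of $(p,Y)$ given $X=0$ and given $X=1$. Each is at distance $d/2$ from their average, so Pinsker's inequality gives $I(X;p,Y)\ge d^2/2$. □

*Proof of the lower bound in (3).* Let $s=2^L$ be the largest power of two that is at most $w$. Let $c^\tau$ be zero except for a spike of height

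$$n=\lfloor2\alpha/(1-2\gamma)\rfloor+1$$

at time $\tau$. Query the window $W=(p,p+s]$.

If $\tau>p$, then $S(W)=n$ and $dev(W)\le2n$. With probability at least $0.9$, the answer is at least $(1-2\gamma)n-\alpha>\alpha$. If $\tau\le p$, the window is zero, and the answer exceeds $\alpha$ with probability at most $0.1$.

Lemma 5.3 gives $\epsilon n\ge0.32L$. Hence $\alpha=\Omega((1-2\gamma)\log w/\epsilon)$. □

At $\gamma=1/2$, an algorithm can afford to ignore a spike. The spike then uses up the whole allowance $dev(W)/2$, and a second, much smaller feature can no longer be ignored.

*Proof of the lower bound in (2).* Assume $\epsilon\le1/w$. Let $s=2^L$ be the largest power of two with $2s\le w$. Put

$$M=\lfloor\tfrac12\log_2L\rfloor,\quad m=2^M,\quad b=s/m,\quad a=\lfloor2\alpha/b\rfloor+1,\quad n=ab.$$

Then $n>2\alpha$ and $\epsilon n\le2\epsilon\alpha+1$.

Divide $(s,2s]$ into $m$ blocks of length $b$. Choose $\tau\in\{1,\dots,s\}$ and $\sigma\in\{1,\dots,m\}$ uniformly and independently, with independent pivots $p$ and $q$. The stream is zero except for two features:

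- a spike of height $P=2sa=2mn$ at time $\tau$;
- a plateau of height $a$ on block $\sigma$.

Query $W=(p,\,s+qb]$, and let $E$ be the event that the answer exceeds $\alpha$.

If $\tau>p$ and $\sigma\le q$, both features lie in $W$, and $\mu(W)\ge P/(2s)=a$. Only the spike can exceed the mean, so $dev(W)/2\le P$. With probability at least $0.9$ the answer is at least $(P+n)-P-\alpha>\alpha$. If $\tau\le p$ and $\sigma>q$, the window is zero, and $E$ has probability at most $0.1$.

Pass between these two cases by changing one condition at a time. For the first change apply Lemma 5.3 conditionally on $(\sigma,q)$, and for the second apply it conditionally on $(\tau,p)$. This gives

$$0.8\le\sqrt{\frac{4m\epsilon n}L}+\sqrt{\frac{2\epsilon n}M}\le2\sqrt{\frac{2\epsilon n}M},$$

where we used $2m/L\le2/m\le1/M$. Hence

$$2\epsilon\alpha+1\ge0.08M,\tag{4}$$

and $M=\Omega(\log\log w)$. □

*Remark.* For real-valued streams, $\Phi$ in Theorem 3.1(b) cannot be replaced by a nondecreasing function that is $o(\log x)$. Take $\alpha=M/(100\epsilon)$ in the last proof. Its windows have $\epsilon\,dev(W)\le2\epsilon P=2^{O(M)}$. Such a function would make the additive error on them smaller than $\alpha$ for large $M$, contradicting (4).

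## 6 LIMITS OF OTHER DESIGNS

Strata has error $O(1/\epsilon)$ on every constant window, with probability $9/10$. We now show that two broad classes of algorithms cannot match this, and that Theorem 4.1 is tight.

We say that an algorithm has *error $\alpha$ on constant windows* if the guarantee of Definition 2.1 holds whenever $|W|\le w$ and $dev(W)=0$. The theorems below are stated for integer streams and large $w$, and they allow offline algorithms. By scaling, they hold for real-valued streams at every $\epsilon$.

### 6.1 Data-independent noise

**Theorem 6.1.** *Let $\epsilon\le1/w$. Suppose the release $Ac+Z$ is $\epsilon$-private, where $A$ is a fixed matrix and $Z$ is a noise vector with any distribution that does not depend on $c$. If some post-processing of this release has error $\alpha$ on constant windows, then $\alpha=\Omega(\sqrt{\log w}/\epsilon)$.*

*Proof.* Let $s=2^L$ be the largest power of two that is at most $w$, and consider streams of length $s$. For $v\in\mathbb Z^s$, let $P_v$ be the law of $Av+Z$.

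The affinity $\int\sqrt{dP_v\,dP_{v'}}$ depends only on $v-v'$. It is an inner product of square-root densities, so it defines a positive definite function on $\mathbb Z^s$. By Bochner's theorem, there is a random vector $\xi\in[-\pi,\pi]^s$ such that the Hellinger distance $d_H$ satisfies

$$d_H(P_v,P_{v'})^2:=\int\big(\sqrt{dP_v}-\sqrt{dP_{v'}}\big)^2=\mathbb E\,\big|1-e^{i\langle\xi,\,v-v'\rangle}\big|^2.$$

For a unit vector $e_u$, privacy gives $d_H(P_0,P_{e_u})\le e^{\epsilon/2}-1\le\epsilon$. Since $|1-e^{ix}|\ge|x|/2$ on $[-\pi,\pi]$, it follows that $\mathbb E\,\xi_u^2\le4\epsilon^2$.

For a dyadic interval $I$ with halves $I_1,I_2$, let $\psi_I=\mathbf 1_{I_1}-\mathbf 1_{I_2}$. These vectors are orthogonal, with squared norms $|I|$. By Bessel's inequality,

$$\sum_I\frac{\mathbb E\langle\xi,\psi_I\rangle^2}{|I|}\le4s\epsilon^2.$$

Since $\sum_I|I|=sL$, some $I$ has $\mathbb E\langle\xi,\psi_I\rangle^2\le4\epsilon^2|I|^2/L$.

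Let $a=\lfloor4\alpha/|I|\rfloor+1$. The streams $a\mathbf 1_{I_1}$ and $a\mathbf 1_{I_2}$ are both constant on $I_1$, and their sums there differ by more than $2\alpha$. Their releases therefore have total variation distance at least $0.8$. Total variation distance is at most $d_H$, and $|1-e^{ix}|\le|x|$. Hence

$$0.8\le\frac{2a|I|\epsilon}{\sqrt L}\le\frac{2(4\epsilon\alpha+1)}{\sqrt L}.\qquad\square$$

### 6.2 A single synthetic stream

**Theorem 6.2.** *Let $\epsilon\le1$. Suppose an $\epsilon$-private algorithm outputs one stream $\hat c$, possibly with negative entries, and answers every window by $\sum_{u\in W}\hat c_u$. If it has error $\alpha$ on constant windows, then $\alpha=\Omega(\log w/\epsilon)$.*

*Proof.* Use the streams and windows from the lower bound in Theorem 5.1(3), now with $n=\lfloor6\alpha\rfloor+1$.

A window containing the spike is a disjoint union of at most three constant windows. Its answer therefore exceeds $3\alpha$ with probability at least $0.7$. For a window without the spike, this probability is at most $0.1$. Lemma 5.3 gives $\epsilon n\ge0.18L$. □

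### 6.3 Unit counts

**Theorem 6.3.** *Let $\epsilon\le1/w$. Suppose an $\epsilon$-private estimate $\hat c_w$ has the following property for every $n\le w$: whenever the last $n$ counts up to time $w$ are equal, $|\hat c_w-c_w|\le\alpha/n$ with probability at least $9/10$. Then $\alpha=\Omega(\log\log w/\epsilon)$.*

*Proof.* Let $J=\lfloor\log_4w\rfloor$, and let $a$ be the least multiple of $4^J$ that exceeds $\alpha$. For $0\le j\le J$, consider the stream whose last $4^j$ counts equal $3a/4^j$ and whose other counts are zero.

On this stream, $\hat c_w$ lies in $(2a/4^j,\,4a/4^j)$ with probability at least $0.9$. These $J+1$ intervals are disjoint, and every such stream is at distance $3a$ from the zero stream. Privacy gives

$$0.9\,(J+1)\,e^{-3\epsilon a}\le1.$$

The claim follows because $\epsilon a\le\epsilon\alpha+1$. □

## 7 RELATED WORK

PeGaSus [4] is the closest work. It uses the deviation score of DAWA [16] to form groups online, and proves that averaging improves unit counts on a given group of small deviation. It gives no guarantee of the form in Definition 2.1. The question studied here comes from its combination of deviation-based grouping with a single budget for all window lengths.

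Tree mechanisms for continual counting are due to Dwork et al. [9] and Chan et al. [5]. Bolot et al. [3] obtained polylogarithmic error for sliding windows, and served all lengths by dividing the budget among tree levels. Henzinger et al. [14] gave factorization mechanisms for window sums under approximate privacy. Bairaktari et al. [1] and Harrison and Leeman [13] recently proved tree mechanisms optimal for continual counting on worst-case streams. Our bound (c) does not improve the worst-case rates. Bounds (a) and (b) improve on these methods for windows of small deviation, and Theorem 6.1 limits what any additive-noise mechanism can achieve there.

Dwork et al. [8] used private partitions to count sparse streams, and Cohen et al. [6] proved lower bounds in that setting. Epasto et al. [11] allowed multiplicative error for window sums. The additive errors of these algorithms grow with the horizon or the window length. The method of Lemma 5.2 is close to that of [8], and the lower bound in Theorem 5.1(3) is a direct use of the argument of [12]. We include both to locate the threshold.

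Several ingredients of Strata have earlier sources. Perrier et al. [17] clip streams at a privately learned threshold. CoinPress [2] estimates a mean by repeatedly shrinking a clipping range. Dong et al. [7] apply parallel composition across fixed ranges of values, and Qiu and Yi [18] prove an adaptive parallel composition theorem. The *Tracker*'s median of three is von Neumann's majority construction [19]. To our knowledge, assigning moving bands of values to time scales, with longer scales taking priority, is new. So are the resulting length-independent guarantee and the threshold at $1/2$.

## 8 CONCLUSION

One private release can answer windows of every length with error governed only by their deviation. For any coefficient above $1/2$, the additive error is of the same order as for a single Laplace query. For real-valued streams, it must grow with the window length at and below $1/2$.

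Some questions remain open. At the threshold, we have placed the exponent of $\log\log w$ only between $1$ and $2$. We do not know whether Theorem 6.1 is tight under pure privacy. Finally, the constants in Strata are large, and a practical version would need a tighter analysis.
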